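# Universality of Greedy Analysis Pursuit on Zero-Padded Cosparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cosparse analysis model, signals from a union of $k$-dimensional subspaces are determined by $2k$ generic measurements. The exact recovery condition for Greedy Analysis Pursuit (GAP), however, can hold only where $\ell_1$-minimization also succeeds. Experiments with redundant operators show a sampling threshold below which both methods fail.

We show that a suitable operator removes this threshold for GAP, provided that polynomially many zero coordinates may be appended to the signals. Given an integer analysis operator of full column rank and a Boolean circuit that estimates cosupports, we construct a nearly tight frame of polynomial size that defines the same model, zero-padded. With this frame, GAP succeeds on every quantitatively nondegenerate instance on which the circuit succeeds. Measurements are noiseless and arithmetic is exact. For fixed $k$, it follows that $k+1$ Gaussian measurements suffice, with high probability, for a random signal in a $k$-dimensional cosparse subspace. We also obtain a model in dimension $n^{O(1)}$ for which GAP recovers all signals from two Gaussian measurements with high probability, whereas every fixed convex regularizer needs more than $0.49n$.

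**Keywords:** Cosparsity, Greedy Algorithms, Union of Subspaces, Uniqueness, Lattice Reduction, Compressed Sensing.

## 1. Introduction

A signal model is useful for inverse problems when few measurements determine its signals and a tractable algorithm finds them. For the cosparse analysis model of Nam, Davies, Elad and Gribonval [1], these two requirements appear to be far apart.

Let $\Omega\in\mathbb R^{p\times d}$ be an analysis operator. The *cosupport* of $x$ is the set of zero entries of $\Omega x$, and $x$ is *$\ell$-cosparse* if there are at least $\ell$ of them. These signals form the union of the *cosparse subspaces* $\mathcal W_\Lambda=\operatorname{Null}(\Omega_\Lambda)$ with $|\Lambda|\ge\ell$. Write $\kappa_\Omega(\ell)$ for the largest dimension among them. Almost every measurement matrix $M$ with

$$m\ge 2\kappa_\Omega(\ell)$$

rows is injective on this union [1]. We call this the *uniqueness bound*.

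On the algorithmic side, [1] introduces GAP and proves that it succeeds under an exact recovery condition (ERC). That condition also implies the success of analysis $\ell_1$-minimization. In the experiments of [1] with redundant random frames, both methods fail below some ratio $m/d$, however small the subspaces are. The heuristic explanation offered there is that exponentially many subspaces must be told apart.

If the number of subspaces were the real obstacle, no other operator describing the same union could help. We show that, after zero padding, another operator can.

1. **Universality.** Section 2 states the main theorem. For any small circuit that identifies cosupports, there is a nearly tight frame with the same cosparse signals, zero-padded, on which GAP matches the circuit on all regular instances.

2. **Recovery at the uniqueness bound.** Section 3 deduces that $k+1$ Gaussian measurements suffice for random signals in subspaces of fixed dimension $k$. When $\kappa_\Omega(\ell)=1$, two suffice for all signals at once.

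3. **Separation from convex methods.** Section 3 also gives a model on which GAP needs two measurements, while every convex regularizer needs a power of the dimension.

Section 4 constructs the frame and Section 5 analyzes it. These results concern what is possible in principle. The frame is designed for a given $m$, though it does not depend on $M$ or on the signal. Its row norms vary exponentially, the padding is a large polynomial, and we claim no robustness to noise.

**Related Work.** Later work treats GAP with noise [2], other greedy analysis methods [3, 4], and the Gaussian sampling rate of analysis $\ell_1$-minimization [5, 6]. We know of no earlier result in which GAP reaches the uniqueness bound on a model that defeats convex methods. The lower bounds of Giryes, Plan and Vershynin [7] are discussed in Section 3.4.

Lattice reduction [8] is known to recover discrete signals from a single precise measurement [9, 10, 11, 12]. The decoder in Appendix B applies that method to the Plücker coordinates of a subspace. The new point is that GAP itself can be made to carry out such a computation.

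Computations have been embedded in other numerical algorithms, including pivoted Gaussian elimination [13], the simplex method [14] and stochastic gradient descent [15]. Here there are two further difficulties: the algorithm must read a matrix that is unknown when the frame is built, and it must end exactly at a real-valued signal. From [16] we borrow the idea of treating the dependencies among the rows of an operator as additional measurements.

## 2. The Pursuit Algorithm and the Main Result

### 2.1. Greedy Analysis Pursuit

GAP starts with $\hat\Lambda=\{1,\dots,p\}$ and repeats two steps.

- Compute $\hat v=\arg\min_v\|\Omega_{\hat\Lambda}v\|$ subject to $Mv=y$.
- If $\Omega_{\hat\Lambda}\hat v=0$, return $\hat v$. Otherwise remove from $\hat\Lambda$ one row whose *coefficient*, meaning its value at $\hat v$, has the largest magnitude.

This is the algorithm of [1] with one removal per iteration, stopped when the remaining coefficients vanish. Ties may be broken arbitrarily. All norms are Euclidean or spectral.

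### 2.2. Cosupport Decoders

Let $\Omega_0\in\mathbb Z^{q\times n}$ have rank $n$. For a nonzero $x\in\mathbb R^n$ with cosupport $\Lambda$, put $\bar x=(x,0)\in\mathbb R^d$ and $y=M\bar x$. Let $M_0$ consist of the first $n$ columns of $M$, and $M_1$ of the last $m$.

The choices of GAP are unchanged by row operations on $(M,y)$ and by rescaling $y$. We therefore compare it with decoders that receive normalized data. Set

$$\bar M=M_1^{-1}M,\qquad \bar M_0=M_1^{-1}M_0,\qquad \bar y=M_1^{-1}y .$$

**Definition 1.** Let $b$ be a positive integer. The pair $(M,x)$ is *$b$-regular* if $M_1$ is invertible and:

- (R1) the entries of $\bar M$ have magnitude at most $b$;
- (R2) all entries of $\bar y$, and all nonzero entries of $\Omega_0x$, have magnitude at least $2^{-b}\|x\|$;
- (R3) $\|\bar M_0u\|\ge2^{-b}\|u\|$ for all $u\in\mathcal W_\Lambda$.

A *decoder of precision $b$* is a Boolean circuit that reads approximations of $\bar M_0$ and $\bar y/\bar y_1$, given as multiples of $2^{-b}$, and outputs a subset of $\{1,\dots,q\}$. It *identifies* $(M,x)$ if it outputs $\Lambda$ whenever every input is within $2^{-b}$ of its true value.

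### 2.3. Universality

**Theorem 2.** *Let $\Omega_0\in\mathbb Z^{q\times n}$ have rank $n$ and entries of magnitude at most $2^b$. Let $\mathcal C$ be a decoder of precision $b$ for $m$ measurements. In time polynomial in $N=q+m+b+\operatorname{size}(\mathcal C)$, one can compute $\Omega\in\mathbb Q^{p\times d}$ with the following properties.*

1. *$\|\Omega^T\Omega-\mathrm{Id}\|\le2^{-d}$.*
2. *For each $0\le\ell_0\le q$ there is an $\ell$ such that the $\ell$-cosparse signals of $\Omega$ are exactly the vectors $(x,0)$ with $x$ $\ell_0$-cosparse for $\Omega_0$. In particular, $\kappa_\Omega(\ell)=\kappa_{\Omega_0}(\ell_0)$.*
3. *If $(M,x)$ is $b$-regular and identified by $\mathcal C$, then GAP with operator $\Omega$ and data $y=M\bar x$ returns $\bar x$.*

## 3. Recovery at the Uniqueness Bound

In this section $M$ has independent standard Gaussian entries.

### 3.1. Subspaces of Fixed Dimension

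The generative model of [1] projects a Gaussian vector onto a cosparse subspace. For such signals we obtain the following result, proved in Appendix B.

**Corollary 3.** *Fix $k\ge1$ and let $m=k+1$. From any $\Omega_0\in\mathbb Z^{q\times n}$ of rank $n>k$, one can compute in polynomial time an operator $\Omega$ with properties 1 and 2 of Theorem 2 for which the following holds.*

*Draw a standard Gaussian vector $x_{\mathcal W}$, independently of $M$, in each $k$-dimensional cosparse subspace $\mathcal W$ of $\Omega_0$. With probability at least $1-1/n$, GAP recovers every $\bar x_{\mathcal W}$. If $k=1$, it then recovers every signal on every one of these lines.*

With only $k$ measurements, every $k$-dimensional cosparse subspace would almost surely contain a solution.

### 3.2. A Model in General Position

**Corollary 4.** *For all large $n$ there are an operator $\Omega\in\mathbb Q^{p\times d}$ and a level $\ell$, with $p,d\le n^{O(1)}$, $\|\Omega^T\Omega-\mathrm{Id}\|\le2^{-d}$ and $\kappa_\Omega(\ell)=1$, such that:*

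- *For $m=2$, with probability at least $1-1/n$, GAP recovers all $\ell$-cosparse signals.*
- *For every convex $f:\mathbb R^d\to\mathbb R$ there is an $\ell$-cosparse $v$ that, for $m\le0.49n$, is the unique minimizer of $f$ on $v+\operatorname{Null}(M)$ with probability $o(1)$, uniformly in $f$.*

*Proof.* On $\mathbb R^{n+1}$, let $\Omega_\pm$ have the $2n$ rows $x_i\pm x_0$, $1\le i\le n$. Let $V_0$ be the $2n\times(n+1)$ Vandermonde matrix with nodes $1,\dots,2n$, and put $\Omega_0=2^{n^3}\Omega_\pm+V_0$.

Each maximal minor of $\Omega_0$ is congruent modulo $2^{n^3}$ to a Vandermonde determinant. That determinant is nonzero and smaller than $2^{n^3}$ in magnitude. Hence $\Omega_0$ is in general position and $\kappa_{\Omega_0}(n)=1$. Corollary 3 gives the first claim.

For $s\in\{\pm1\}^n$, the rows of $\Omega_0$ that correspond to $x_i-s_ix_0$ annihilate a vector $x^s$ within $2^{-n}$ of $(1,s)$. Choose $s$ maximizing $f(\bar x^s)$, and let $v=\bar x^s$. Let $X$ have columns $(\bar x^{s'}-v)/2$, where $s'$ runs over the $n$ neighbors of $s$ in the cube. Then $X^TX-\mathrm{Id}$ is exponentially small. So $X$ is injective, and $MX$ is within $o(1)$ of a standard Gaussian matrix in total variation.

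By Wendel's theorem [17], the convex hull of $n$ independent standard Gaussian points in $\mathbb R^m$ misses the origin with probability $2^{1-n}\sum_{i<m}\binom{n-1}{i}$. This is $o(1)$ for $m\le0.49n$. Thus, with probability $1-o(1)$, we have $MXc=0$ for some probability vector $c$. The point $v+2Xc\neq v$ is then feasible. It is a convex combination of the $\bar x^{s'}$, so $f(v+2Xc)\le f(v)$. ∎

The last step follows the known derivation of the threshold $n/2$ for sign vectors [18]. Since the ERC implies $\ell_1$ recovery, it fails with high probability for some cosupport of this model whenever $m\le0.49n$.

### 3.3. The Finite Difference Operator

Take for $\Omega_0$ the two-dimensional finite difference operator, with one pixel evaluation added to give it full rank. Corollary 3 then applies to images with a fixed number $k$ of connected regions and gray levels drawn as above. After padding, $k+1$ measurements suffice whatever the shapes of the regions. By comparison, the worst-case uniqueness bound of [1] grows with the total length of the boundaries.

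### 3.4. Relation to the Work by Giryes, Plan and Vershynin

Proposition 2.7 of [7] shows that if a model contains $L$ well-separated unit vectors, every estimator amplifies noise by a factor of order at least $L^{1/m}$. In Corollary 4, $L$ is exponential in $n$, so no method can be stable at $m=2$. Counting well-separated signals therefore obstructs stable recovery, but it does not obstruct noiseless recovery by GAP.

## 4. The Analysis Operator

The run of GAP will have three stages. It first discards a *scaffold* that makes the frame nearly tight. It then removes one row from each of a sequence of nearly tied pairs, and these choices perform the computation. Finally, it removes *ladders* of rows, which releases the coordinates selected by the computation.

In Sections 4 and 5, $(M,x)$ is $b$-regular and identified by $\mathcal C$. We rescale so that $\bar y_1=1$. Put $z^*=\Omega_0x$ and let $T$ be its support. The word "poly" denotes a quantity bounded by a fixed polynomial in $N$.

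### 4.1. Passing to the Analysis Coefficients

Let $Z$ be an integer $(q-n)\times q$ matrix whose null space is the range of $\Omega_0$. Let $\Psi$ be the invertible matrix obtained by stacking $\Omega_0^\dagger$ on $Z$. Then $\Psi z^*=(x,0)$.

We take $d=q+J+m$, with $J$ specified below, and split $\bar M=[\bar M^{(1)},\bar M^{(2)},\mathrm{Id}]$ accordingly. Let $A$ be $\bar M^{(1)}\Psi$ with the rows $A_{m+i}=A_1+Z_i$ appended, for $1\le i\le q-n$. Let $B$ be $\bar M^{(2)}$ with $q-n$ copies of its first row appended. Put

$$a=Az^*=(\bar y,1,\dots,1).$$

There is an integer $H$, with $10^5\le H\le2^{\rm poly}$ and independent of $J$ and $(M,x)$, such that

$$
\begin{gathered}
N,\ \|A\|,\ \|\Psi\|,\ \|\Psi^{-1}\|\le H,\qquad |a_r|,\ |z_i^*|\in[H^{-1},H]\quad(\text{all } r,\ i\in T),\\
\|Az\|\ge\|z\|/H\quad\text{for all $z$ supported on }T.
\end{gathered}\tag{1}
$$

This is checked in Appendix A. Set $\delta=H^{-10}$.

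### 4.2. Sign Programs

A *sign program* consists of $J$ instructions, a tolerance $\nu>0$ and an output matrix $\Gamma\in\mathbb Q^{q\times J}$. Instruction $j$ specifies a row index $r_j$ of $A$, a vector $f_j\in\mathbb Q^q$, and a rational linear form $\psi_j(h,\xi)$. Here $h\in\mathbb R^{m+q-n}$ and $\xi\in\mathbb R^J$, and $\psi_j$ involves only $h$ and $\xi_1,\dots,\xi_{j-1}$.

For $s\in\{\pm1\}^J$, define the matrix $S$ by $(Sh)_j=s_jh_{r_j}$, and put

$$\phi_j=\frac{\psi_j(a,Sa)}{a_{r_j}}+2(Af_j)_{r_j}.$$

The number $\phi_j$ depends on $s$ only through $s_1,\dots,s_{j-1}$. We call $s$ an *execution* if $s_j\phi_j\ge-\nu$ for all $j$.

**Lemma 5.** *One can compute in polynomial time a sign program, independent of $(M,x)$, with these properties. For all $s$ and $j$, $|\psi_j(a,Sa)|\le|a_{r_j}|/2$. For every execution, the rows of $\Gamma S$ outside $T$ vanish, and the $T\times T$ block of $\Gamma SA$ is entrywise within $\delta/q$ of the identity.*

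The proof is in Appendix A. Fix this program, and let $F$ have columns $f_j$.

### 4.3. Parameters and Coordinates

Let $U\le2^{\rm poly}$ be an integer bounding $1/\delta$, $1/\nu$, $d$ and the magnitudes of all numbers in the program. **Through Section 5, $O(X)$ denotes a quantity of norm at most $U^CX$, where $C$ is an absolute constant.** Choose the remaining parameters in this order.

- Let $\eta=U^{-C_0}$, where $C_0$ is a sufficiently large absolute integer. None of the constants $C$ depends on $C_0$.
- Let $\mu=\eta^{2d+5}$ and $\gamma=\mu\eta$.
- With $c=16mb$, let $\beta=2c/(c^2+1)$ and $\rho=(c^2-1)/(c^2+1)$. Thus $\beta^2+\rho^2=1$ and $\beta\le1/(8mb)$.
- Let $L$ be the least integer with $\rho^{L-1}\le\mu/2$, and let $I=(L+1)(d-m)$.
- Let $\tau=11/10$. Let $K\ge I$ be the least multiple of $4$ for which $\epsilon:=\tau^{-K/4}\le\gamma^{I+1}$.

Both $L$ and $K$ are polynomially bounded. Also, $\epsilon\le\eta^{4J}$ and $\epsilon\le\eta^{d+4}$.

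Introduce coordinates $z\in\mathbb R^q$, $\xi\in\mathbb R^J$ and $h'=(h_1,\dots,h_m)$ on $\mathbb R^d$ by

$$v=(w,h'),\qquad w=\big(\Psi(z+\epsilon^2F\xi),\ \epsilon^2\eta\,\xi\big).$$

Define also the linear forms $h_{m+i}=h_1-v_{n+i}$ for $1\le i\le q-n$, and $g=\Gamma\xi$. The feasible set $\{Mv=y\}$ is parametrized freely by $(z,\xi)$, and on it

$$h=a-Az-\epsilon^2(AF+\eta B)\xi. \tag{2}$$

The signal $\bar x$ has $z=z^*$, $\xi=0$ and $h=0$.

### 4.4. The Rows

The *core operator* $\Omega_1$ has the following rows, written as linear forms.

| Type | Rows | Range |
|---|---|---|
| Gate $j$ | $\eta^j(\xi_j+h_{r_j})$ and $\eta^j(\xi_j-h_{r_j})$ | $j\le J$ |
| Bias $j$ | $\epsilon\eta^j(\xi_j-\psi_j(h,\xi))$ | $j\le J$ |
| Ladder $i$, rung $t$ | $\epsilon^6(\tau^{2t}z_i-\tau^tg_i)$ | $i\le q$, $0\le t\le K$ |
| Anchors $i$ | $200$ copies of $\epsilon^6g_i/5$ | $i\le q$ |

In particular, rung $K$ is $\epsilon^{-2}z_i-\epsilon^2g_i$.

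The *scaffold* consists of the rows $h_1,\dots,h_m$ and the *props*

$$\beta\rho^tw_i+\gamma^\iota h_1,\qquad 0\le t\le L,\quad 1\le i\le d-m,$$

where $\iota=1,\dots,I$ numbers the pairs $(t,i)$ lexicographically.

Let $\Omega_2$ consist of the scaffold and $\eta^{d+4}\epsilon^2\Omega_1$, and let $p'$ be its number of rows. To obtain $\Omega$, add the *ballast*: $2p'$ copies of $\epsilon^{14}v_j/p'$ for each $j>n$. All of this is computable in polynomial time.

## 5. Theoretical Analysis

### 5.1. The Frame and Its Model

Write $\epsilon^2\Omega_1v=Vw+\epsilon^2V'h'$. From the definitions, $V'=O(1)$ and $V=O(1/\eta)$. Adding the two rows of each gate gives $\|\xi\|\le\eta^{-J}\|\Omega_1v\|$. The top rungs give $z=O(\epsilon^2\|\Omega_1v\|+\epsilon^4\|\xi\|)$. Taking $h'=0$, we obtain $w=O(\eta^{-J}\|Vw\|)$. Hence

$$\eta^{J+1}\|w\|\le\|Vw\|\le\eta^{-2}\|w\|. \tag{3}$$

The rows $h_r$ and $\beta\rho^tw_i$ have a diagonal Gram matrix with entries $1$ and $1-\rho^{2L+2}$. The rest of $\Omega$, including the terms $\gamma^\iota h_1$, is a perturbation of norm $O(\eta^{d+2})$. This proves property 1.

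If $v_j\ne0$ for some $j>n$, then $\|\Omega v\|_0\ge2p'>(K+1)q+K$. If $v=(x,0)$, only ladders and props can be nonzero at $v$, and

$$(K+1)\|\Omega_0x\|_0\le\|\Omega v\|_0\le(K+1)\|\Omega_0x\|_0+K.$$

Property 2 follows with $\ell=p-(K+1)(q-\ell_0)-K$.

To prove property 3, we first omit the ballast and allow some slack. A *lenient run* may remove any row whose coefficient has magnitude at least $1-\epsilon^3$ times the largest.

### 5.2. Removal of the Scaffold

**Lemma 6.** *A lenient run on $\Omega_2$ begins by removing the whole scaffold and no other row. During these steps the estimates are $O(1)$, and the largest coefficient has magnitude at least $\epsilon$.*

*Proof.* On the feasible set, $h'=\bar y-\bar M'w$, where $\bar M'=[\bar M^{(1)},\bar M^{(2)}]$. The remaining rows therefore have values $Xw+c$, for some matrix $X$ and vector $c$. Their coefficient vector is $(\mathrm{Id}-\Pi_X)c$, where $\Pi_X$ projects onto the range of $X$. We use the standard bound

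$$\|\Pi_X-\Pi_{X_0}\|\le\|X-X_0\|/\sigma_{\min}(X_0),$$

valid for two matrices of the same size and full column rank.

Suppose first that all props remain, together with the rows $h_r$ for $r$ in a nonempty set $\mathcal R$. Replace the core and the terms $\gamma^\iota h_1$ by zero. This changes $X$ and $c$ by $O(\eta)$ and leaves a matrix with least singular value at least $1/2$. So it changes the coefficients by $O(\eta)$.

The modified problem minimizes $\sum_{r\in\mathcal R}h_r^2+(1-\rho^{2L+2})\|w\|^2$. Put $h_*=\max_{r\in\mathcal R}|h_r|$ at its solution. Stationarity and (R1) give $|w_i|\le2mb\,h_*$, so the coefficients of the props are at most $h_*/4$. Moreover, $H^{-1}\le|\bar y_r|=O(h_*)$ for $r\in\mathcal R$. Thus one of the rows $h_r$ is removed.

Now suppose that these rows, and the props numbered below $\iota$, are gone. Write the remaining rows as $X_0w+X_1h'$. By (3) and the choice of $\epsilon$,

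$$\sigma_{\min}(X_0)\ge\mu,\qquad X_1=\gamma^\iota\big(e_\iota e_1^T+O(\gamma)\big).$$

Here $X=X_0-X_1\bar M'$ and $c=X_1\bar y$. Since $\gamma/\mu=\eta$, the coefficient vector is

$$\gamma^\iota\big((\mathrm{Id}-\Pi)e_\iota+O(\eta)\big),\qquad \Pi=\Pi_{X_0}.$$

If prop $\iota$ corresponds to $(t,i)$, then

$$\Pi_{\iota\iota}=\max_{w\neq0}\frac{(\beta\rho^tw_i)^2}{\|X_0w\|^2}\le\frac25.$$

For $t\le L-2$ this holds because the props $(t+1,i)$ and $(t+2,i)$ remain. For larger $t$ it holds because $\beta\rho^t\le\mu/2$. Entry $\iota$ of $(\mathrm{Id}-\Pi)e_\iota$ is therefore at least $3/5$. The other entries are, up to sign, off-diagonal entries of an orthogonal projection, so they have magnitude at most $1/2$. Hence prop $\iota$ is removed.

The bounds on the estimates follow from $\|w\|\le\|c\|/\sigma_{\min}(X)$. ∎

### 5.3. Execution of the Program

Only a multiple of $\Omega_1$ now remains, and we drop the scalar factor. Let $E$ be half the sum of squares of the remaining rows.

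Suppose ladder $i$ retains the rungs $0,\dots,k_i$, with $k_i=-1$ if it has none. Put $\Sigma_e=\sum_{t=0}^{k_i}\tau^{et}$. The contribution of this ladder and its anchors to $E$ is a function of $(z_i,g_i)$, with partial derivatives

$$P_i=\epsilon^{12}(\Sigma_4z_i-\Sigma_3g_i),\qquad Q_i=\epsilon^{12}\big((\Sigma_2+8)g_i-\Sigma_3z_i\big). \tag{4}$$

For an intact ladder, $\tau^{k_i}=\epsilon^{-4}$. Solving (4) for $z_i$ then gives

$$z_i,\ Q_i=O\big(\epsilon^4(|P_i|+|g_i|)\big),\qquad \text{rung and anchor coefficients}=O\big(\epsilon^2(|P_i|+|g_i|)\big). \tag{5}$$

**Lemma 7.** *A lenient run on $\Omega_1$ first removes one row from each gate, in order. The rows left are $\eta^j(\xi_j-s_jh_{r_j})$ for an execution $s$. The run then removes all bias rows. During these steps the estimates are $O(1)$, and the largest coefficient has magnitude at least $\epsilon^2$.*

*Proof.* Suppose gates $1,\dots,j-1$ have been set in this way, where $j\le J+1$. All other rows remain, except that some bias rows may be gone if $j=J+1$. Regard $E$ as a function of $(z,\xi,h)$, and put $\lambda=\nabla_hE$. By (2), the estimate satisfies

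$$P=A^T\lambda,\qquad \nabla_\xi E=\epsilon^2(AF+\eta B)^T\lambda. \tag{6}$$

*Locating the estimate.* Comparison with the feasible point $(z,\xi)=(0,0)$ gives $E=O(1)$. Hence all coefficients, as well as $\lambda$ and $P$, are $O(1)$. The gate rows give $|\xi_i|\le|h_{r_i}|+O(\eta^{-J})$. The top rungs and (2) give $h-a=O(\epsilon^2(1+\|\xi\|))$. Together these imply $\xi=O(\eta^{-J})$.

The contribution of gate $i$ to $\partial E/\partial\xi_i$ is

$$\eta^{2i}(\xi_i-s_ih_{r_i})\quad(i<j),\qquad 2\eta^{2i}\xi_i\quad(i\ge j). \tag{7}$$

All other terms in the corresponding equation of (6) are $O(\epsilon)$, where we use (5) for the ladders. As $\epsilon\le\eta^{4J}$, we obtain

$$\xi_i=s_ia_{r_i}+O(\eta)\quad(i<j),\qquad \xi_i=O(\eta)\quad(i\ge j),\qquad h=a+O(\epsilon^2).$$

It follows that bias $i$ has coefficient $O(\epsilon\eta^i)$. By (5), rungs and anchors have coefficients $O(\epsilon^2)$, and $Q=O(\epsilon^4)$. Using (6) again, the quantities (7) are $O(\epsilon^2)$. The gates already set thus have coefficients $O(\epsilon^2\eta^{-J})$.

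*The case $j\le J$.* Both coefficients of gate $j$ have magnitude at least $\eta^j/(2H)$, and all others are $O(\eta^{j+1})$. So a row of gate $j$ is removed. The same estimates give

$$\lambda=2\eta^{2j}\big(a_{r_j}e_{r_j}+O(\eta)\big).$$

Earlier bias rows do not involve $\xi_j$, and later ones contribute $O(\epsilon^2\eta^{2j+2})$ to its equation in (6). Dividing that equation by $\eta^{2j}$ yields

$$2\xi_j-\epsilon^2\psi_j(a,Sa)=2\epsilon^2a_{r_j}(Af_j)_{r_j}+O(\epsilon^2\eta).$$

Consequently,

$$\xi_j/h_{r_j}=\tfrac12\epsilon^2\big(\phi_j+O(\eta)\big).$$

A lenient run can remove $\eta^j(\xi_j+s_jh_{r_j})$ only if $s_j\xi_j/h_{r_j}\ge-\epsilon^3$. Hence $s_j\phi_j\ge-O(\eta)\ge-\nu$.

*The case $j=J+1$.* By Lemma 5, any remaining bias row has a coefficient of magnitude at least $\epsilon\eta^J/(4H)$. All other coefficients are $O(\epsilon^2\eta^{-J})=O(\epsilon\eta^{3J})$. So a bias row is removed. ∎

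### 5.4. Release of the Signal

The computation has now arranged that $g_i\approx z_i^*-z_i$ for $i\in T$, and $g_i\approx0$ otherwise. We show that this removes exactly the ladders in $T$.

**Lemma 8.** *After the steps of Lemma 7, a lenient run removes all rungs of the ladders $i\in T$ and no other row, and then returns $\bar x$. The estimates are $O(1)$. Until the run stops, the largest coefficient has magnitude at least $\epsilon^7$.*

*Proof.* Put $\zeta_j=\eta^j(\xi_j-s_jh_{r_j})$. Substituting $\xi=Sh+\operatorname{diag}(\eta^{-j})\zeta$ into (2) shows that $(z,\zeta)$ are free coordinates on the feasible set, and that

$$g=R(z^*-z)+D\zeta,\qquad R=\Gamma S\big(\mathrm{Id}+\epsilon^2(AF+\eta B)S\big)^{-1}A, \tag{8}$$

with $R=O(1)$ and $D=O(\eta^{-J})$. By Lemma 5, the rows of $R$ outside $T$ vanish, and its block $R_{TT}$ is entrywise within $2\delta/q$ of the identity. The stationarity equations become

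$$P=R^TQ,\qquad \zeta=-D^TQ. \tag{9}$$

If the surviving gate rows, all anchors and the ladders outside $T$ vanish at a feasible point, then $\zeta=0$, $g=0$ and $z_{T^c}=0$. Since $R_{TT}$ is invertible, that point is $\bar x$. Conversely, these rows vanish at $\bar x$, while no rung in $T$ does. So, as long as these rows are kept, the run stops exactly when the ladders in $T$ are gone, and it returns $\bar x$.

Assume inductively that the only further removals have been from the tops of ladders in $T$, that $k_*=\max_{i\in T}k_i\ge0$, and that

$$\tau^{k_*-k_i}\le H^3\qquad(i\in T). \tag{10}$$

Let $\alpha$ be the largest magnitude of a rung or anchor coefficient. By (9) and the previous paragraph, $\alpha>0$. Also $\alpha=O(1)$, because the minimum of $E$ never increases. Put $\bar\alpha=\alpha/(\epsilon^6\tau^{k_*})$ and $\theta=120\delta H^3$.

*Rows that cannot be selected.* Summing over the rungs and anchors of ladder $i$ gives

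$$|Q_i|\le60\,\epsilon^6\tau^{k_i}\alpha\le60\,\epsilon^2\alpha.$$

By (9), $\zeta$, $D\zeta$ and $P$ are $O(\epsilon\alpha)$. For $i\notin T$, equations (8) and (5) show that $g_i$, $z_i$ and the rung and anchor coefficients are also $O(\epsilon\alpha)$. So no gate row, and no rung or anchor outside $T$, is selected.

For $i\in T$, equations (9) and (10) give

$$|P_i-Q_i|\le2\delta\max_{j\in T}|Q_j|\le\theta\epsilon^6\tau^{k_i}\alpha. \tag{11}$$

If $k_i=-1$, then $P_i-Q_i=-8\epsilon^{12}g_i$. The anchors of such a ladder therefore have coefficients of magnitude at most $\theta\alpha$, and

$$|g_i|\le\theta H^3\bar\alpha. \tag{12}$$

*The top rung is selected.* Let $i\in T$ have $k_i\ge0$. By (4) and (11),

$$z_i=u_i\tau^{-k_i}g_i+\varrho_i,\qquad u_i=\tau^{k_i}\frac{\Sigma_3+\Sigma_2+8}{\Sigma_4+\Sigma_3},\qquad |\varrho_i|\le\frac{\theta\alpha}{\epsilon^6\tau^{3k_i}}\le\theta H^3\bar\alpha. \tag{13}$$

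With $c_e=(1-\tau^{-e})^{-1}$, we have $\Sigma_e=c_e\tau^{ek_i}-(c_e-1)$. Here $c_2=5.76\ldots$, $c_3=4.02\ldots$ and $c_4=3.15\ldots$. Since $(c_2-1)+(c_3-1)<8$,

$$\tfrac54<\min(c_3/c_4,\ c_2/c_3)\le u_i\le18.$$

Up to an error of at most $\theta\alpha$, rung $t$ has coefficient

$$\epsilon^6\tau^{k_i}g_i\,(u_i\omega^2-\omega),\qquad \omega=\tau^{t-k_i}.$$

For the top rung this expression has magnitude $\alpha_i:=\epsilon^6\tau^{k_i}|g_i|(u_i-1)$, so $\alpha_i\le(1+\theta)\alpha$. For every lower rung,

$$-\tfrac15\le-\frac1{4u_i}\le u_i\omega^2-\omega\le\frac{u_i-1}{\tau}.$$

As $1/5\le(u_i-1)/\tau$, every lower rung and every anchor has a coefficient of magnitude at most $\alpha_i/\tau+\theta\alpha<0.95\alpha$. The selected row is thus the top rung of some ladder $i\in T$. For this ladder $\alpha_i\ge\alpha/2$, and hence

$$\bar\alpha\le34\,\tau^{k_i-k_*}Y,\qquad Y=\max_{j\in T}|g_j|. \tag{14}$$

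*The ladders stay balanced.* By (8), $g_T=R_{TT}(z^*-z)_T+O(\epsilon)$. Therefore $|g_j+z_j-z_j^*|\le4\delta(Y+1)$ for $j\in T$. Combining this with (12)–(14), $\delta=H^{-10}$ and $H\ge10^5$, we obtain for $j\in T$

$$|g_j|\le H^{-3}Y\quad(k_j=-1),\qquad \big|(1+u_j\tau^{-k_j})g_j-z_j^*\big|\le H^{-3}(Y+1)\quad(k_j\ge0).$$

By (1), it follows that $Y\le2H$, and that $|g_j|\ge1/(38H)$ whenever $k_j\ge0$. Choose $j\in T$ with $k_j=k_*$. From $\alpha_j\le2\alpha$ we get $\bar\alpha\ge1/(304H)$. Now (14) gives, for the selected ladder,

$$\tau^{k_*-k_i}\le34\cdot2\cdot304\,H^2\le H^3/\tau.$$

So (10) still holds after the removal. These bounds also give $\alpha\ge\epsilon^7$ and $z,\xi,h=O(1)$. ∎

### 5.5. Completion of the Proof of Theorem 2

By Lemmas 6–8, every lenient run on $\Omega_2$ returns $\bar x$. Its estimates are $O(1)$, and before it stops its largest coefficient has magnitude at least $\epsilon^{10}$.

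Let $X$ denote the rows of $\Omega_2$ remaining at some step, and let $W$ denote the ballast. Let $\hat v$ and $\hat v'$ be the estimates without and with $W$. Orthogonality at the least-squares solution $\hat v$ and optimality of $\hat v'$ give

$$\|X(\hat v'-\hat v)\|^2+\|W\hat v'\|^2\le\|W\hat v\|^2=O(\epsilon^{28}).$$

The ballast thus changes the coefficient vector by less than $\epsilon^{13}/2$. By induction, GAP on $\Omega$ never selects a ballast row, and its selections form a lenient run on $\Omega_2$. Since $W\bar x=0$, it returns $\bar x$. ∎

## 6. Conclusions and Further Work

Once zero padding and a designed frame of polynomial size are allowed, GAP in exact arithmetic matches any small cosupport decoder on regular noiseless instances. For rational models whose subspaces are lines, its guarantee can then be improved all the way to the uniqueness bound.

The successful runs discard many rows of the true cosupport, including one from every gate. An analysis that requires each removal to be correct, as the ERC does, cannot detect them.

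Three questions remain open:

1. Can the padding be reduced to $O(n)$ coordinates, or avoided?
2. Can a decoder that tolerates noise be simulated with a comparable tolerance?
3. Does the result hold for frames whose rows have equal norms?

## Appendix A. Proof of (1) and Lemma 5

*The bounds (1).* Conditions (R1) and (R2), with $\bar y_1=1$, give $1/(b\sqrt n)\le\|x\|\le2^b$. Together with Cramer's rule, this proves the first line of (1).

For the second line, let $z$ be supported on $T$. By the definition of $A$, $\|Zz\|\le2\sqrt q\,\|Az\|$. The columns of $Z$ indexed by $T$ form an integer matrix, so the product of its nonzero squared singular values is a positive integer. Each nonzero singular value is therefore at least $2^{-\rm poly}$. It follows that $z$ is within $2^{\rm poly}\|Az\|$ of a vector $\Omega_0u$ with $u\in\mathcal W_\Lambda$. Finally, (R3) gives $\|A\Omega_0u\|\ge\|\bar M_0u\|\ge2^{-b}\|u\|$. Hence $\|z\|\le2^{\rm poly}\|Az\|$.

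*Proof of Lemma 5.* We start with a sufficiently small tolerance $\nu_0=2^{-\rm poly}$. Unless stated otherwise, $f_j=0$.

*Reading numbers.* Take $r_j=r$, $f_j=e_i/2$ and $\psi_j=-\sum_tc_t\xi_t$, where the sum is over earlier instructions with row index $r$. Then $\phi_j=A_{ri}-\sum_tc_ts_t$. Similarly, since $a_1=1$, instructions with row index $1$ and $\psi_j=h_r-\sum_tc_t\xi_t$ give $\phi_j=a_r-\sum_tc_ts_t$.

These comparisons perform bisection on any entry $\chi$ of $A$ or $a$. Start from $\chi_0=0$, compare $\chi$ with $\chi_{t-1}$ to obtain a sign $s$, and put $\chi_t=\chi_{t-1}+sH2^{-t}$. Since $s(\chi-\chi_{t-1})\ge-\nu_0$, induction gives

$$|\chi-\chi_t|\le H2^{-t}+\nu_0.$$

Polynomially many instructions therefore read $A$ and $a$ to accuracy $2\nu_0$. In particular, they determine the signs of all $a_r$.

*Boolean operations.* Among instructions with row index $1$, the form $\psi_j=h_1-\xi_i-\xi_{i'}$ computes NAND, with $+1$ meaning true. Between arbitrary row indices, $\psi_j=\xi_i$ forces $s_j=s_i\operatorname{sign}(a_{r_i}a_{r_j})$, because $|\phi_j|\ge H^{-2}>\nu_0$. The extra sign is known and can be corrected by Boolean operations. We can thus apply any polynomial-size circuit to the digits read, and place each output bit on an instruction with a prescribed row index.

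*The output.* The first $m$ rows of $A\Omega_0$ form $\bar M_0$. We may therefore compute valid inputs for $\mathcal C$ and run it to obtain $T$. Next compute the pseudo-inverse of the approximation to the columns of $A$ indexed by $T$, and round it to polynomially many binary digits. Let $G$ have this matrix as its rows in $T$, and zero rows elsewhere. By (1), for small enough $\nu_0$, we have $\|G\|\le3H$, and the $T\times T$ block of $GA$ is entrywise within $\delta/q$ of the identity. These are polynomial-time computations, so they have polynomial-size circuits.

Each signed binary digit of $G_{ir}$ lies in $\{-1,0,1\}$ and can be written as $(s_j+s_{j'})/2$. Place these two signs on new instructions with row index $r$. Set $\Gamma_{ij}$ and $\Gamma_{ij'}$ to half the place value of the digit, and all other entries of $\Gamma$ to zero. Then $\Gamma S=G$.

Finally, multiply all $\psi_j$, all $f_j$ and $\nu_0$ by a common factor $2^{-\rm poly}$. This does not change the executions, and it ensures $|\psi_j(a,Sa)|\le1/(2H)$ for every $s$. ∎

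## Appendix B. Proof of Corollary 3

Here "poly" refers to the bit length of $\Omega_0$, with $k$ fixed. We use the following property of the LLL algorithm [8]: given a basis of an integer lattice of rank $r$, it finds in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as a shortest one. We apply it with $r=\binom nk$.

There are at most $2^q$ cosparse subspaces. By Cramer's rule, each one of dimension $k$ is spanned by $k$ integer vectors such that they and their exterior product $\pi_{\mathcal W}\in\bigwedge^k\mathbb Z^n$ have norm at most $\Delta=2^{\rm poly}$. Write $x=x_{\mathcal W}$. For $\pi\in\bigwedge^k\mathbb Z^n$, define

$$\Phi(\pi)=\sum_{|\mathcal I|=k}\pi_{\mathcal I}\det\big[(M_0)_{\mathcal I},\,M_0x\big]=\big({\textstyle\bigwedge^{k+1}}M_0\big)(\pi\wedge x),$$

where $\mathcal I$ indexes columns. Clearly $\Phi(\pi_{\mathcal W})=0$.

*There are no other short relations.* If $\pi$ is not a multiple of $\pi_{\mathcal W}$, then $\pi\wedge u$ is a nonzero integer vector for one of the spanning vectors $u$. Now $\Phi(\pi)$ is a multilinear form in $k+2$ independent Gaussian vectors, namely $x$ and the rows of $M_0$. At some choice of unit vectors it has magnitude at least $1/\Delta$.

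Replace these unit vectors by the Gaussian vectors one at a time. Each new value is conditionally a centered Gaussian whose standard deviation is at least the magnitude of the previous value. Hence, for $t>0$,

$$\Pr\big(|\Phi(\pi)|<t^{k+2}/\Delta\big)\le(k+2)t.$$

A union bound gives $b_0=\mathrm{poly}$ such that, with probability at least $1-1/(3n)$,

$$|\Phi(\pi)|\ge2^{-b_0}\quad\text{for all }\mathcal W\text{ and all }\pi\notin\mathbb R\pi_{\mathcal W}\text{ with }\|\pi\|\le2^r\Delta. \tag{15}$$

*Conditions (R2) and (R3).* Each entry of $\Omega_0x$ either vanishes identically on $\mathcal W$ or is Gaussian with standard deviation at least $1/\Delta$. Given $M_1$ and $x$, each entry of $\bar y$ is Gaussian with standard deviation at least $\|x\|/\|M_1\|$. The restriction of $M_0$ to $\mathcal W$ is a $(k+1)\times k$ Gaussian matrix.

Apply Gaussian tail and small-ball bounds, take a union bound over $\mathcal W$, and increase $b_0$ if necessary. With probability at least $1-1/(3n)$, the following then hold for every $\mathcal W$:

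- the cosupport of $x$ is the set of rows that vanish on $\mathcal W$;
- (R2) and (R3) hold with $b_0$;
- $\bar y_1\det M_1$ and the entries of $\bar M_0$ and $\bar y/\bar y_1$ have magnitude at most $2^{b_0}$.

*The decoder.* Put $c_{\mathcal I}=\det[(\bar M_0)_{\mathcal I},\bar y/\bar y_1]$, so that $\Phi(\pi)=\bar y_1\det M_1\,\langle c,\pi\rangle$. Fix an integer $\Xi=2^{\rm poly}$ larger than $2^{2b_0+r}\Delta(1+\sqrt r)$. For every sufficiently large polynomial precision $b$, the decoder can compute integers $\hat c_{\mathcal I}$ within $1$ of $\Xi c_{\mathcal I}$. It applies LLL to the lattice

$$\big\{(\pi,\langle\hat c,\pi\rangle):\pi\in{\textstyle\bigwedge^k}\mathbb Z^n\big\}.$$

The vector that comes from $\pi_{\mathcal W}$ has norm at most $\Delta\sqrt{1+r}$, so the output has norm at most $2^r\Delta$. Its first component $\pi\neq0$ therefore satisfies $\Xi|\langle c,\pi\rangle|\le2^r\Delta(1+\sqrt r)$, which gives $|\Phi(\pi)|<2^{-b_0}$. By (15), $\pi$ is a multiple of $\pi_{\mathcal W}$. The decoder computes $\mathcal W=\{u:\pi\wedge u=0\}$ and outputs the rows of $\Omega_0$ that vanish on it. This is a circuit of polynomial size, and we apply Theorem 2 to it.

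*Condition (R1).* The resulting $d$ is polynomial in $b$. Condition (R1) holds if $\|M_1^{-1}\|\le\sqrt b$ and every column of $M$ has norm at most $\sqrt b$. These requirements fail with probability at most $C_k(b^{-1/2}+de^{-b/4})$, where $C_k$ depends only on $k$. For a sufficiently large polynomial $b$, this is at most $1/(3n)$.

Theorem 2 now gives the claim. The statement for $k=1$ follows because the choices of GAP are invariant under rescaling of the signal. ∎
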